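\documentclass[12pt,twoside,letterpaper]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\height}{\mathrm{height}}

\begin{document}
\title{On the Number of States and Truly Parallel Time in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The longest dependency chain in a round of $n$ random interactions among $n$ agents has expected length $\Theta(\frac{\log n}{\log\log n})$. Czumaj and Lingas proved this and concluded that a round takes that many parallel steps when the transition function is a black box. We determine how much of this bound remains when the machine may query the black box on arguments of its own choice. Suppose that the protocol has $q$ states, $2\le q\le n$, and that the sequence of interacting pairs may be preprocessed for free. We show that the optimal expected time of a round on a CREW PRAM with $n$ processors is
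\[
\Theta\Big(\log\log n+\frac{\log^2 q}{\log n\,\log\log n}\Big).
\]
The second term is a lower bound even with concurrent writes, unbounded word size and $nq^{1-\varepsilon}$ processors, for any fixed $\varepsilon>0$. It disappears with $nq$ processors. The tight CREW bound extends to any number of rounds up to $\log n$.
\end{abstract}

\section{Introduction}

A population protocol \cite{AA} is run by $n$ agents, each in one of $q$ states. Repeatedly, an ordered pair of agents is drawn uniformly at random, and their states are updated by a transition function $\delta=(\delta_1,\delta_2):[q]^2\to[q]^2$. A block of $n$ interactions is a {\em round}, and the number of rounds is known as the {\em parallel time}.

Czumaj and Lingas \cite{CL21} asked how many parallel steps a round really takes. They proved that the expected {\em depth} of a round, i.e., the length of its longest dependency chain, is $\Theta(\frac{\log n}{\log\log n})$. They inferred a lower bound of this order for a black-box $\delta$, and a matching upper bound when the levels of the dependency graph are supplied in advance. The journal version \cite{CL23} adds that $T=\Omega(\log n)$ rounds take $\Theta(T)$ steps in this setting.

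The depth is a lower bound if each interaction has to wait for its predecessors. A parallel machine can avoid waiting in two ways, and neither opens the black box. It can {\em speculate}, by running a part of a chain from all $q$ states. It can also {\em tabulate} the effect of all short sequences of interactions and share the table among the agents. So the depth alone does not settle the question. Counting queries does not settle it either: if $q\le\sqrt n$, then $n$ processors can query all of $\delta$ in one step.

We settle it on the concurrent-read exclusive-write (CREW) PRAM. The task is to compute the final state of every agent for a given sequence of pairs. As in the upper bound of \cite{CL21}, preprocessing of this sequence is free. For $2\le q\le n$ and $1\le T\le\log n$, put
\[
\mu=\frac{\log q}{\log n},\qquad D=\frac{\log n}{\log(2+(\log n)/T)} .
\]
The expected depth of $T$ rounds is $\Theta(D)$. We show that their optimal expected time with $n$ processors is
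\[
\Theta\big(T+\log\log n+\mu^2D\big).
\]
Speculation and tabulation each save a factor $\mu$, and our main result is that no method saves more. For one round, the bound of \cite{CL21} thus holds for all programs exactly when $q=n^{\Omega(1)}$, while $\Theta(\log\log n)$ is the answer for all $q\le 2^{\sqrt{\log n}}$. For one round, the lower bound $\Omega(\mu^2D)$ also holds with concurrent writes (CRCW). On the other hand, if $q$ is constant, then concurrent writes allow a round to be implemented in $O(1)$ expected steps.

Parallel evaluation of automata and formulas by composing maps is classical \cite{LF,MR,ADKP}, and tabulation goes back to \cite{ADKF}. Our upper bounds combine these techniques. As for lower bounds, a chain of calls to a random function is known to be sequential when its range is much larger than the number of queries; see, e.g., \cite{CP}. Here the opposite holds. Nisan and Bar-Yossef \cite{NB} proved that short pointer chains are sequential without concurrent reads. With concurrent reads, any single chain can be accelerated, so we have to show that a machine cannot accelerate all chains of a round together.

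Our proof uses the degree bound for CREW PRAMs from \cite{DKR}, the restriction method for CRCW PRAMs from \cite{BH}, and the passage from restrictions to Fourier tails from \cite{LMN}. Studying a computation on all subsets of a planted structure is an idea we take from Rossman \cite{Ro}. The different problem of sampling the outcome of a protocol, with no prescribed sequence of pairs, is studied in \cite{BHK}.

\section{A Lower Bound on the Parallel Time Required with $q$ States}

Throughout, logarithms are binary, $n$ is sufficiently large, and $q,T$ are integers with $2\le q\le n$ and $1\le T\le\log n$. A {\em schedule} is a sequence of $Tn$ independent, uniformly random ordered pairs of distinct agents.

The input of a PRAM consists of read-only cells: $n$ cells with the initial states and $q^2$ cells with the values of $\delta$. A query to the black box is thus a read. All other cells initially hold the blank $\bot$. In one step, each processor reads a cell, computes, and may then write to a cell. On a CREW PRAM, two processors never write to the same cell in the same step. On a CRCW PRAM they may, and the least index wins.

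An {\em implementation} of a schedule is a deterministic program that, for every $\delta$ and all initial states, leaves the final states of the agents in $n$ fixed output cells. Its time is its worst-case number of steps. The program may depend arbitrarily on $n$, $q$ and the schedule, and expected time refers to the random schedule. In this section, memory, word size and local computation are unlimited.

\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon<1$, and let $2\le q\le n$ and $1\le T\le\log n$. With probability $1-o(1)$ over the schedule, every implementation with at most $nq^{1-\varepsilon}$ processors takes
\begin{enumerate}
\item[(a)] $\Omega(T+\log\log n+\mu^2D)$ steps on a CREW PRAM;
\item[(b)] $\Omega\big(\mu^2\frac{\log n}{\log\log n}\big)$ steps on a CRCW PRAM.
\end{enumerate}
The implied constants depend only on $\varepsilon$.
\end{theorem}

The plan is as follows. The schedule contains so many separate chains of length $\Theta(\mu D)$ that the initial states on a typical chain affect far fewer than $q$ processors. These are too few to speculate. The remaining processors can still help, for instance by building tables. We show that this help advances the chain by only $O(1/\mu)$ interactions per step.

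\begin{lemma}\label{lem:centers}
Let $\log q\ge\sqrt{\log n}$ and $k=\lfloor\varepsilon\mu D/16\rfloor$. With probability $1-o(1)$, there are $K\ge nq^{-\varepsilon/8}$ agents, called centers, with the following properties. Each center meets at least $k$ agents and meets no agent twice. No two centers meet each other or a common agent.
\end{lemma}

\begin{proof}
Split the schedule into $k$ blocks of at least $Tn/(2k)$ interactions. A fixed agent appears in a given block with probability at least
\[
1-e^{-T/k}\ge\frac1{1+k/T}\ge\frac1{2+(\log n)/T}.
\]
Hence, it appears in all blocks with probability at least $q^{-\varepsilon/16}$. Changing one interaction changes the number of such agents by at most $2$. By the bounded differences inequality, there are at least $nq^{-\varepsilon/16}/2$ of them with probability $1-o(1)$.

The expected number of agents that meet some agent twice is $O(T^2)$. So with probability $1-o(1)$ there are at most $\log^3n$ of them, and we discard them. By the Chernoff bound, with probability $1-o(1)$ the graph of interacting pairs has maximum degree $O(\log n)$. A greedy choice now gives $\Omega(nq^{-\varepsilon/16}/\log^2n)$ of the remaining agents at pairwise distance at least $3$. This suffices, since $\log n=q^{o(1)}$.
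\qed
\end{proof}

Fix a program with $p\le n^2$ processors and $1\le t\le\log n$ steps. The {\em view} of a processor consists of its index and the sequence of contents it has read. We may assume that a processor always writes its whole view, since the value originally written can be decoded from it. The {\em basic quantities} of a run are:
\begin{itemize}
\item $V(v,r)$, the view of processor $v$ after step $r$;
\item $M(a,r)$, the content of cell $a$ after step $r$;
\item $W(a,u,r)$, for $0\le u\le p$, the view of the least processor $v>u$ that attempts to write to $a$ in step $r$, or $\bot$ if there is none.
\end{itemize}
There are finitely many inputs, so only finitely many cells and values matter. We write $[\,\cdot\,]$ for the indicator of a condition. A vector-valued function $F$ of a pair of inputs is {\em simple} if always $\|F\|^2\le n^5$ in the Euclidean norm, and each coordinate is an integer polynomial of degree at most $3$ in indicators $[g=y]$, where $g$ is a basic quantity of either run.

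A {\em cube} is a family of inputs indexed by $z\in\{0,1\}^N$, $N\le n^2$, in which each input cell depends on at most one bit of $z$. For a vector-valued function of $z$, write $F(z)=\sum_S\widehat F(S)(-1)^{\sum_{i\in S}z_i}$. Let $z\oplus A$ denote $z$ with the bits in $A$ flipped. By Parseval's identity, for uniform $z$ and any set $U$ of bits,
\begin{equation}\label{eq:parseval}
\E\Big\|\sum_{A\subseteq U}(-1)^{|A|}F(z\oplus A)\Big\|^2=4^{|U|}\sum_{S\supseteq U}\|\widehat F(S)\|^2 .
\end{equation}
Put $h=\lceil20\log n\rceil$. Let $d=3^{t+1}$ for a CREW program and $d=(144h)^{t+1}$ for a CRCW program.

\begin{lemma}\label{lem:degree}
Let $F$ be simple, and let its two inputs be given by cubes in the same variable $z$. Then
\begin{align}
\sum_{|S|>d}\|\widehat F(S)\|^2&\le n^{-10},\label{eq:tail}\\
\sum_{i=1}^N\E\|F(z)-F(z\oplus\{i\})\|^2&\le4d\,\E\|F\|^2+1 .\label{eq:influence}
\end{align}
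\end{lemma}

\begin{proof}
By (\ref{eq:parseval}), the left side of (\ref{eq:influence}) equals $4\sum_S|S|\,\|\widehat F(S)\|^2$. So it suffices to prove (\ref{eq:tail}).

For a CREW program, we show by induction that the indicators of the basic quantities at time $r$ have degree at most $3^r$ in $z$. This is clear for $r=0$. An indicator of $V(v,r)$ is the product of one of $V(v,r-1)$ and one of some $M(a,r-1)$, so it has degree at most $2\cdot3^{r-1}$. As writes are exclusive, the indicators of $W(a,u,r)$ are affine combinations of these. Finally, for $y\ne\bot$,
\[
[M(a,r)=y]=[W(a,0,r)=y]+[W(a,0,r)=\bot]\,[M(a,r-1)=y],
\]
and the indicator of $\bot$ is $1$ minus the others. Hence, $F$ has degree at most $3^{t+1}$.

For a CRCW program, we use H\aa stad's switching lemma. A $\rho$-restriction independently leaves each bit free with probability $\rho$, and otherwise fixes it uniformly. A decision list of width $w$ is a list of labeled conjunctions of at most $w$ literals. Its value is the label of the first satisfied conjunction, or a default. For $\rho<1/9$, after a $\rho$-restriction such a list has a decision tree of depth at most $h$, except with probability at most $(9\rho w)^h$. This is \cite[Lemma~1]{Th}, which bounds the depth of the canonical tree of a DNF; that tree finds the first satisfied conjunction.

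Apply $t$ successive $\rho$-restrictions with $\rho=1/(144h)$. Suppose that after $r-1$ of them, all basic quantities of a run up to time $r-1$ have trees of depth at most $h$. Then each $V(v,r)$ has a tree of depth at most $2h$. So there are at most $p4^h$ cells that can be written in step $r$, and the other cells need no attention. For a cell $a$ that can be written, $W(a,u,r)$ and $M(a,r)$ are decision lists of width $2h$. Indeed, list the branches on which the eligible processors write to $a$, in order of priority, and for $M(a,r)$ append the branches of the tree of $M(a,r-1)$. The views are such lists too. Hence, the $r$-th restriction brings all these depths down to $h$, except with probability at most
\[
\big(p+p(p+2)4^h\big)\,8^{-h}\le4n^{-16}.
\]
Considering both runs, we see that after a $\rho^t$-restriction $F$ has degree at most $3h$, except with probability at most $8tn^{-16}$. The expected Fourier weight of the restricted function above degree $3h$ is therefore at most $8tn^{-11}$. This expectation equals $\sum_S\|\widehat F(S)\|^2\Pr[\mathrm{Bin}(|S|,\rho^t)>3h]$. For $|S|>d$, the last probability is at least $1/2$ by Chebyshev's inequality, and (\ref{eq:tail}) follows.
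\qed
\end{proof}

Next, we compare a {\em true} run with a {\em reference} run on another input. The quantities of the reference run carry primes. Define vectors $X_r,Y_r,Z_r$ by
\begin{align*}
X_r(v,\sigma)&=[V(v,r)=\sigma]-[V'(v,r)=\sigma],\\
Y_r(v,\sigma,\sigma',a,u,y)&=[V(v,r)=\sigma]\,[V'(v,r)=\sigma']\,[W'(a,u,r)=y],\\
Z_r(a,y)&=[M(a,r)=y]-[M'(a,r)=y].
\end{align*}
The coordinates of $Y_r$ are restricted to $\sigma\ne\sigma'$, $u\in\{0,v\}$, and cells $a$ to which $\sigma$ or $\sigma'$ prescribes a write.

Call a processor or a cell {\em affected} at time $r$ if its view or content differs between the runs. Then $X_r$ and $Z_r$ record exactly the affected processors and cells, together with their values in both runs. Note that $X_0=0$ and $\|Y_r\|^2\le2\|X_r\|^2$. We rename the sequence $Z_0,X_1,Y_1,Z_1,\dots,X_t,Y_t,Z_t$ as $F_0,F_1,\dots,F_{3t}$.

Let $\Gamma$ be the vector consisting of the constant $1$ and of all indicators $[g=y]$, where $g$ is a basic quantity of the reference run and $y\ne\bot$. It has $O(n^4t)$ nonzero coordinates. Thus $\Gamma$ is simple, and so are the $F_i$.

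\begin{lemma}\label{lem:linear}
Let $1\le i\le3t$, and fix values of $F_0,\dots,F_{i-1}$. There is a linear map $L$ such that $F_i=L\Gamma$ for all pairs of inputs that produce these values.
\end{lemma}

\begin{proof}
Every real function of a single basic quantity of the reference run is a linear function of $\Gamma$. So it suffices to express each true quantity occurring in $F_i$ as a function of one fixed reference quantity. Observe that once $Z_{r-1}$ is fixed, $M(a,r-1)$ is either a known constant or equal to $M'(a,r-1)$.

Let $F_i=X_r$. If $v$ is affected at time $r-1$, then $V(v,r-1)$ is known, and so is the cell $a$ that it reads. Thus $V(v,r)$ is a function of $M'(a,r-1)$. If $v$ is not affected, then $V'(v,r)$ determines $V(v,r-1)$, the cell $a$ and $M'(a,r-1)$. Hence, it determines $V(v,r)$.

Let $F_i=Y_r$. The first two factors of each coordinate are fixed by $X_r$, and the third is linear in $\Gamma$.

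Let $F_i=Z_r$. Suppose first that no processor affected at time $r$ attempts to write to $a$ in step $r$ of either run. The content $M'(a,r)$ shows whether it was written in step $r$. If it was, then $M(a,r)=M'(a,r)$. If not, then it equals $M'(a,r-1)$ and determines $M(a,r)=M(a,r-1)$.

Suppose now that some affected processor attempts such a write. Then $Y_r$ gives $W'(a,0,r)$, as well as $W'(a,v,r)$ for every affected writer $v$ to $a$ in the reference run. Following these pointers, we find the view of the least unaffected writer to $a$, or learn that there is none. The unaffected writers are the same in both runs, and $X_r$ gives the affected ones. So either $M(a,r)$ is a known constant, or it is known to equal $M(a,r-1)$, which is a function of $M'(a,r-1)$.
\qed
\end{proof}

\begin{lemma}\label{lem:main}
Let $\log q\ge\sqrt{\log n}$ and $\ell=\lceil14/\mu\rceil$, and suppose that the schedule has centers as in Lemma~\ref{lem:centers}. Every implementation with $p\le nq^{1-\varepsilon}$ processors and $t$ steps satisfies $3t\ell\ge k$ or $d>q^{\varepsilon/8}$.
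\end{lemma}

\begin{proof}
Suppose that $3t\ell<k$ and $d\le q^{\varepsilon/8}$. Then $t,\ell\le k\le\log n=q^{o(1)}$. Also, $2^k\le q^{\varepsilon/16}$.

\medskip\noindent{\em The inputs.}
Choose an idle state and disjoint sets $Q,\Sigma_1,\dots,\Sigma_k$ of other states, each of size $m=\lfloor(q-1)/(k+1)\rfloor=q^{1-o(1)}$. Let $\Sigma=\bigcup_j\Sigma_j$. A {\em table} $f:Q\times\Sigma\to Q$ defines the following transition function. An agent in state $x\in Q$ that meets an agent in state $s\in\Sigma$, in either role, moves to $f(x,s)$. No other change of state occurs.

All centers start in a fixed state $x_0\in Q$. Each center has a {\em word} $(s_1,\dots,s_k)\in\Sigma_1\times\dots\times\Sigma_k$, and for $j\le k$ its $j$-th partner starts in $s_j$. All other agents are idle. By the properties of the centers, the final state of a center is $x_k$, where
\[
e_j=(x_{j-1},s_j),\qquad x_j=f(e_j)\qquad(1\le j\le k).
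\]
We call $e_1,\dots,e_k$ the {\em path} of the word in $f$. Its entries lie in the disjoint blocks $Q\times\Sigma_j$. We draw the table and all words independently and uniformly.

\medskip\noindent{\em Choice of a center.}
Let $G$ be the vector of the indicators of all views, and of all nonblank contents of noninput cells, at times $1,\dots,t$ of one run. Then $\|G\|^2\le2pt^2$. Give each center two independent words, and apply (\ref{eq:influence}) to the cube in which one bit per center selects its word. By averaging, there is a center $c$ such that redrawing its word turns $G$ into a vector $G'$ with
\[
\E\|G-G'\|^2\le(8dpt^2+1)/K .
\]
Fix this center. From now on, $s$ is its word in the true run, and the reference run has an independent word $s'$ in its place. The two runs share the table and all other words. At most $k$ input cells differ, so for every $i$,
\begin{equation}\label{eq:small}
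\E\|F_i\|^2\le2k+2\,\E\|G-G'\|^2\le q^{1-3\varepsilon/4+o(1)} .
\end{equation}

Let $e_j$ and $x_j$ refer to the path of $s$ in $f$. Draw $y_1,\dots,y_k\in Q$ independently and uniformly. For $A\subseteq\{1,\dots,k\}$, let $f^A$ be $f$ with the value at $e_j$ replaced by $y_j$ for each $j\in A$. Write $F_i(A)$ and $\Gamma(A)$ for our vectors when both runs use the table $f^A$. We shall show that with probability $1-o(1)$ both of the following hold.
\begin{enumerate}
\item[(P1)] For every $i$ and all nonempty $A$, the vector $F_i(A)$ depends only on $\min A$.
\item[(P2)] For every set $J$ of $\ell$ consecutive indices, $\sum_{A\subseteq J}(-1)^{|A|}\Gamma(A)=0$.
\end{enumerate}

\medskip\noindent{\em Proof of (P1).}
Let $j<k$, $j\in A$ and $j+1\notin A$. Fix all words, and expose the blocks of $f$ in order, each with its value $y$. The path entry in a block is determined by the earlier blocks. So, given the past, each block of $f^A$ is uniform. In the $j$-th block, the overwritten value $x_j$ is also uniform and independent of that block of $f^A$. It follows that $f^A$, $x_j$ and $y_{j+1}$ are independent and uniform.

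Thus $f^{A\cup\{j+1\}}$ arises from a uniform table by redrawing its value at $(x_j,s_{j+1})$, an independent uniform choice among $m$ entries. Apply (\ref{eq:influence}) to the cube in which one bit per entry selects between two independent uniform tables, and average over these tables and the words. As $F_i$ has integer coordinates,
\[
\Pr[F_i(A)\ne F_i(A\cup\{j+1\})]\le\frac{4d\,\E\|F_i\|^2+1}{m}\le q^{-5\varepsilon/8+o(1)}
\]
by (\ref{eq:small}). There are at most $(3t+1)k2^k\le q^{\varepsilon/16+o(1)}$ triples $(i,j,A)$. So with probability $1-o(1)$, equality holds for all of them. Adding successors one at a time then gives $F_i(A)=F_i(\{\min A,\dots,k\})$.

\medskip\noindent{\em Proof of (P2).}
We generate the tables in a different way. Draw independent uniform tables $f_0,f_1$ and a uniform $z\in\{0,1\}^{Q\times\Sigma}$, and let $f_z(e)=f_{z_e}(e)$. Let $e_1,\dots,e_k$ be the path of $s$ in $f_0$, and put $e(A)=\{e_j:j\in A\}$. Whatever $f_0$, $f_1$ and the words are, the event $z_{e_1}=\dots=z_{e_k}=0$ has probability $2^{-k}$.

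Condition on this event. Then $f_z$ agrees with $f_0$ along the path. Given the words and the values along the path, the other values of $f_z$ and the values $f_1(e_j)$ are independent and uniform. So the family $(f_{z\oplus e(A)})_A$ has the same distribution as $(f^A)_A$, jointly with the words.

Now drop the conditioning, and fix $f_0$, $f_1$ and the words of the reference run. Then $\Gamma$ is a function of $z$ that does not depend on $s$. If $e(J)\subseteq S$, then each letter $s_j$ with $j\in J$ occurs in an entry of $S$. For a fixed $S$ with $|S|\le d$, this has probability at most $(d/m)^\ell\le q^{-\ell/2}\le n^{-7}$. By (\ref{eq:parseval}) and (\ref{eq:tail}),
\[
\E_{s,z}\Big\|\sum_{A\subseteq J}(-1)^{|A|}\Gamma(z\oplus e(A))\Big\|^2\le4^\ell\,(n^{-7}\cdot n^5+n^{-10}).
\]
The sum has integer coordinates, so this also bounds the probability that it is nonzero. The conditioning costs a factor $2^k$, and there are at most $k$ sets $J$. Since $2^k4^\ell\le8^k\le n$, property (P2) fails with probability $O(k/n)$.

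\medskip\noindent{\em Progress along the path.}
Assume (P1) and (P2). We prove by induction on $i\le3t$ that
\begin{equation}\label{eq:progress}
F_i(A)=F_i(\emptyset)\qquad\text{for all }A\subseteq\{i\ell+1,\dots,k\}.
\end{equation}
For $i=0$ this holds because $F_0$ does not depend on the table. Let $i\ge1$ and $i\ell<j\le k$, and put $J=\{j-\ell+1,\dots,j\}$. By induction, $F_0(A),\dots,F_{i-1}(A)$ are the same for all $A\subseteq J$. So Lemma~\ref{lem:linear} gives a single linear map $L$ with $F_i(A)=L\Gamma(A)$ for all these $A$. By (P2),
\[
\sum_{A\subseteq J}(-1)^{|A|}F_i(A)=0 .
\]
For each nonempty $A\subseteq J\setminus\{j\}$, the terms of $A$ and $A\cup\{j\}$ cancel by (P1). What remains is $F_i(\emptyset)=F_i(\{j\})$. Another application of (P1) yields (\ref{eq:progress}).

Since $3t\ell<k$, we conclude that $Z_t(\{k\})=Z_t(\emptyset)$ with probability $1-o(1)$. Consider the output cell of $c$. In the true run it encodes $x_k$ under $f$, and $y_k$ under $f^{\{k\}}$. Let $x_k'$ be the state it encodes in the reference run under $f$. If $s_k\ne s_k'$, then $x_k$ is uniform and independent of $x'_k$. So with probability at least $1-3/m$, both $x_k\ne x_k'$ and $x_k\ne y_k$. By the first inequality, the cell is affected, and $Z_t(\emptyset)$ records its true content. By the second, $Z_t(\{k\})$ cannot record the same true content. This is a contradiction.
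\qed
\end{proof}

We need one more notion. The {\em cone} of an agent $u$ is obtained by starting from $\{u\}$, scanning the schedule backwards, and adding each agent that meets a current member. When the cone has $i$ members, the next scanned interaction enlarges it with probability
\begin{equation}\label{eq:cone}
\pi_i=\frac{2i(n-i)}{n(n-1)} .
\end{equation}
We have $\pi_i\le2i/n$, and $\pi_i\ge i/n$ for $i\le n/2$.

\begin{proof}[of Theorem~\ref{thm:lower}]
If $\log q<\sqrt{\log n}$, then the terms containing $\mu^2$ are at most $1$. Otherwise, apply Lemmas~\ref{lem:centers} and~\ref{lem:main}. The alternative $3t\ell\ge k$ gives $t=\Omega(\mu^2D)$, and $D=\Omega(\frac{\log n}{\log\log n})$. The alternative $d>q^{\varepsilon/8}$ gives $t=\Omega(\log q)$ for CREW and $t=\Omega(\frac{\log q}{\log\log n})$ for CRCW. As $\log q\ge\mu^2\log n\ge\mu^2D$, this proves (b) and the last term of (a).

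The other two terms come from the lower bound for OR \cite{CDR,DKR}. Use two states $0,1$ and $\delta(x,y)=(x\vee y,x\vee y)$. If the cone of an agent has $b$ members, then its final state is the OR of $b$ input bits. This function has degree $b$, so $3^t\ge b$ by the proof of Lemma~\ref{lem:degree}.

By Lemma~\ref{lem:centers}, applied with $q=n$, with probability $1-o(1)$ some cone has $\Omega(\frac{\log n}{\log\log n})$ members. Hence, $t=\Omega(\log\log n)$. Finally, let $T\ge\log\log n$. By (\ref{eq:cone}), the number of interactions a fixed cone needs to reach size $\lceil2^{T/2}\rceil$ has mean at most $n(1+T/2)$ and variance at most $2n^2$. By Chebyshev's inequality, it is at most $Tn$ with probability $1-o(1)$. Hence, $t=\Omega(T)$.
\qed
\end{proof}

\section{A Matching Upper Bound on the Expected Parallel Time}

The programs in this section use ordinary arithmetic on words of $O(\log n)$ bits. Their operations are assigned to processors in advance, from the schedule alone. So by Brent's principle \cite{Br}, $t$ parallel steps with $w$ operations in total (the {\em work}) take $O(t+w/p)$ steps on $p$ processors.

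\begin{theorem}\label{thm:upper}
Let $2\le q\le n$ and $1\le T\le\log n$. Schedules can be implemented in expected time
\begin{enumerate}
\item[(a)] $O(T+\log\log n+\mu^2D)$ on a CREW PRAM with $n$ processors;
\item[(b)] $O(T+\log\log n)$ on a CREW PRAM with $nq$ processors;
\item[(c)] $O\big(1+\log\log q+\mu^2\frac{\log n}{\log\log n}\big)$ on a CRCW PRAM with $n$ processors, provided that $T=1$.
\end{enumerate}
\end{theorem}

Unfolding the schedule backwards expresses the final state of an agent $u$ as a {\em formula}. This is a binary tree whose leaves are initial states and whose internal nodes apply $\delta_1$ or $\delta_2$. Let $\size(u)$ be its number of leaves and $\height(u)$ its height. The depth of the schedule is $\max_u\height(u)$. For a sufficiently large constant $C$, put $\kappa(L)=\lceil CL/\log(2+L/T)\rceil$. Part (i) below is the path count of \cite{CL21}.

\begin{lemma}\label{lem:formulas}
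(i) For every agent $u$ and $L\ge T$, $\Pr[\height(u)\ge\kappa(L)]\le2^{-L}$.

(ii) Let $T\le(\log n)/20$. There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which all formulas have size $O(e^{2T}\log n)$. Moreover, for every agent $u$ and integer $r\ge1$,
\[
\Pr[\mathcal E\text{ and }\size(u)\ge2^8re^{2T}]\le2^{-r}.
\]
\end{lemma}

\begin{proof}
(i) A random pair intersects a given pair with probability at most $4/n$. Thus
\[
\Pr[\height(u)\ge k]\le\binom{Tn}{k}(4/n)^k\le(4eT/k)^k .
\]
For $k=\kappa(L)$, we have $k/(4eT)\ge\sqrt{2+L/T}$, and the bound follows.

(ii) Let $b$ be the current size of the cone of $u$. By (\ref{eq:cone}), each scanned interaction multiplies the expectation of $b(b+1)\cdots(b+r-1)$ by at most $1+2r/n$. So the final size satisfies $\E b^r\le r!\,e^{2rT}$, and $\Pr[b\ge2re^{2T}]\le2^{-r}$.

Let $b_0=2\lceil4\log n\rceil e^{2T}\le n^{1/4}$. Call a scanned interaction {\em internal} if both its agents are already in the cone. While $b\le b_0$, this has probability at most $n^{-3/2}$. Let $\mathcal E$ be the event that every cone has at most $b_0$ members and at most $7$ internal interactions. It fails with probability at most $n\big(n^{-4}+(Tn^{-1/2})^8\big)\le n^{-2}$.

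During the unfolding, count the leaves that stand for each agent. An interaction replaces the counts of its two agents by their sum. So the largest count changes only at internal interactions, where it at most doubles. Hence, $\size(u)\le2^7b$ on $\mathcal E$.
\qed
\end{proof}

Part (i) with $L=3\log n$ and Lemma~\ref{lem:centers} with $q=n$ show that the expected depth is $\Theta(D)$, as stated in the introduction.

Call the $4q$ maps $x\mapsto\delta_i(x,y)$ and $x\mapsto\delta_i(y,x)$, together with the identity, {\em elementary}. The {\em $j$-table} lists the result of applying any sequence of $j$ elementary maps to any state. It has $q(4q+1)^j\le q^{5j}$ entries. Each entry of the $2j$-table takes two lookups in the $j$-table, and $\delta$ itself serves as the $1$-table.

\begin{lemma}\label{lem:eval}
On a CREW PRAM, a formula of size $s\ge2$ and height $H$ can be evaluated
\begin{enumerate}
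\item[(i)] in $O(\log s)$ steps with $O(qs)$ work;
\item[(ii)] in $O(\log s+H/j)$ steps with $O(s)$ work, if the $j$-table is available.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Tree contraction \cite{MR,ADKP} reduces the tree to constant size in $O(\log s)$ phases of independent operations. Each operation removes a leaf and its parent, and attaches the sibling to the grandparent. Keep on each edge a map $[q]\to[q]$, stored as an array and initially the identity. An operation computes the map of the new edge in $O(1)$ steps, with one query for each of its $q$ arguments.

(ii) Partition the internal nodes into heavy paths, by always continuing to a child with the most leaves. Cut each heavy path, from the top, into segments of $j$ nodes, the last possibly shorter. A path from the root to a leaf meets at most $1+\log s$ heavy paths, and hence at most $g=H/j+1+\log s$ segments. The value of a segment is an entry of the $j$-table. Its address is a fixed affine combination of the inputs of the segment.

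Give each leaf weight $1$. Give a segment whose inputs have weights $w_1,w_2,\dots$ the weight $8w$, where $w=\sum_iw_i$. Count one time unit per arithmetic operation or lookup, and suppose inductively that input $i$ is ready at time $\log w_i$. By Kraft's inequality, there is an addition tree in which input $i$ has depth at most $\lceil\log(w/w_i)\rceil$. With one unit to scale and shift the inputs and one for the lookup, the segment is ready by time $\log w+3=\log(8w)$. The root has weight at most $8^gs$, which gives the time bound. The segments have $O(s)$ inputs in total, which gives the work bound.
\qed
\end{proof}

\begin{lemma}\label{lem:core}
Let $B\ge2^T$. On a CREW PRAM, the final states of all agents $u$ with $\size(u)\le B$ can be computed in expected time $O(\log B+\mu^2D)$ with $n$ processors, and $O(\log B)$ with $nq$ processors.
\end{lemma}

\begin{proof}
Let $k_1=\kappa(\log B)=O(\log B)$ and $k_2=\kappa(\log(qB))$. First, execute the lowest $k_1$ levels of the dependency graph one by one, as in \cite{CL21}. This takes $O(k_1)$ steps and $O(Tn)$ work, and settles all formulas of height at most $k_1$. By Lemma~\ref{lem:formulas}(i), at most $n/B$ formulas remain in expectation. With $nq$ processors, we finish by Lemma~\ref{lem:eval}(i), with expected work $O(nq)$.

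With $n$ processors, we apply Lemma~\ref{lem:eval}(i) only to the formulas of height above $k_2$. There are at most $n/(qB)$ of them in expectation, so the expected work is $O(n)$.

For the others, let $j$ be the largest power of two that does not exceed $\max\{1,\min\{B,1/(5\mu)\}\}$. If $j>1$, build the $j$-table by doubling, in $O(\log B)$ steps and $O(n)$ work. Then apply Lemma~\ref{lem:eval}(ii). The expected work is $O(n)$. The heights are at most $\min\{B,k_2\}$, so the number of steps is $O(\log B+\mu k_2)$.

It remains to bound $\mu k_2$. If $q\le B$, then $k_2=O(\log B)$. Otherwise,
\[
\mu k_2=O\Big(\frac{\mu^2\log n}{\log(2+(\log q)/T)}\Big).
\]
If $\log^2q\le T\log n$, this is $O(T)=O(\log B)$. If not, then $(\log q)/T\ge\sqrt{(\log n)/T}$, and it is $O(\mu^2D)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
If $T>(\log n)/20$, then execution level by level takes expected time $O(T+D)=O(T)$. Otherwise, we use Lemma~\ref{lem:formulas}(ii). Schedules outside $\mathcal E$ are executed sequentially, which adds $o(1)$ to the expectation. On $\mathcal E$, Lemma~\ref{lem:core} with $B=\Theta(e^{2T}\log n)$ gives (a) and (b).

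For (c), we first show that a CRCW PRAM evaluates a formula of size $s$ in $O(1)$ steps with $q^{O(\sqrt s)}$ work. Repeatedly cut off a minimal subtree with at least $\sqrt s$ remaining internal nodes. This partitions the internal nodes into $O(\sqrt s)$ connected pieces of $O(\sqrt s)$ nodes each. Try all assignments of states to the roots of the pieces. An assignment is correct if and only if, for every piece, some assignment to its other nodes makes every node of the piece consistent with its children. Each consistency test is one query, and each of the three quantifiers takes $O(1)$ steps with concurrent writes. The unique correct assignment gives the output.

For $T=1$, Lemma~\ref{lem:formulas}(ii) gives $\Pr[\mathcal E\text{ and }\size(u)=s]\le2^{1-\gamma s}$ for a constant $\gamma>0$. Choose $B=O(\log^2q)$, $B\ge2$, so that the above work is at most $2^{\gamma s/2}$ for all $s>B$. On $\mathcal E$, the formulas of size above $B$ then take $O(1)$ steps and $O(n)$ expected work in total. Lemma~\ref{lem:core} handles the others.
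\qed
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} yield the following corollary.

\begin{corollary}
Let $2\le q\le n$ and $1\le T\le\log n$. With free preprocessing of the schedule, the optimal expected time of $T$ rounds on a CREW PRAM with $n$ processors is $\Theta(T+\log\log n+\mu^2D)$. For one round, it is
\[
\Theta\Big(\log\log n+\frac{\log^2q}{\log n\,\log\log n}\Big).
\]
\end{corollary}

\section{Final Remarks}

The corollary shows when parallel time deserves its name on a CREW PRAM with $n$ processors. For $q\le2^{\sqrt{\log n}}$, the cost of $T\le\log n$ rounds is $O(T)$ exactly when $T=\Omega(\log\log n)$. For $q=n^{\Omega(1)}$, this requires $T=\Omega(\log n)$, so the threshold of \cite{CL23} cannot be lowered by any program. The restriction $q\le n$ loses nothing. With more states, Theorem~\ref{thm:lower} applies to $n$ of them, and execution level by level is optimal.

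With concurrent writes, our bounds for one round differ by an additive $O(1+\log\log q)$. They match for constant $q$, where the time is $\Theta(1)$, and for $\log q\ge\sqrt{\log n}\,\log\log n$. We leave the range in between open.

The lower bounds apply all the more when the schedule is part of the input. The upper bounds rely on its preprocessing, and we have not determined what that preprocessing costs in parallel.

\end{document}
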